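# Generalized Maximum Likelihood Estimation of Normal Mixture Densities without Independence

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider observations that are conditionally normal with a known common variance and whose means may depend in any way on the earlier observations. For the generalized maximum likelihood estimator of the average conditional density, we prove a Hellinger large deviation inequality that holds for all sample sizes at once. Its rate is computed from the realized average mixing distribution. The rate is $n^{-p/(2+2p)}$ under a bounded $p$-th weak moment, $\{\log n/(n\log\log n)\}^{1/2}$ under support in a fixed bounded interval, and $n^{-1/2}(\log n)^{1/4+1/(2\alpha)}$ under a bounded exponential moment of order $0<\alpha<2$. These are the minimax rates for independent identically distributed data, so adaptively chosen means and optional stopping cost at most a constant factor. The constant in the exponent of the inequality can be any number below $1/2$, and it cannot exceed $1$. We also treat misspecified and multivariate models, and dependent data that satisfy a Bernstein inequality.

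*Key words and phrases:* Dependent data, Hellinger distance, large deviation, martingale, maximum likelihood, minimax rate, normal mixture.

## 1. Introduction

This paper concerns the generalized maximum likelihood estimator (GMLE) of a normal mixture density (Kiefer and Wolfowitz (1956)) when the observations are dependent. In compound estimation, the oracle rule is a functional of the average density of the observations. When the data are collected sequentially, the next mean is often selected after looking at earlier outcomes, and so is the sample size. The average density is then a function of the same data that are used to estimate it.

The basic result for independent observations is Theorem 1 of Zhang (2009). It bounds the probability of a Hellinger error above $t\epsilon_n^Z$ by $\exp\{-t^2n(\epsilon_n^Z)^2/(2\log n)\}$ for large $t$, where $\epsilon_n^Z$ depends on a weak moment of the mixing distribution. Saha and Guntuboyina (2020) extended it to $\mathbb R^d$.

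Its logarithmic factors have recently been reduced for independent identically distributed (i.i.d.) data. Under sub-Gaussian tails, Hundrieser and Manole (2026) obtained the minimax squared Hellinger rate $(\log n)/n$, and Wang and Li (2026) obtained $(\log n)^d/n$ in $\mathbb R^d$. Under bounded support, Chen and Wu (2026) identified the minimax rate $\log n/(n\log\log n)$ and proved the bound $(\log n)/n$ for a support-constrained GMLE. Han and Zhang (2026) allow correlated normal errors, with rates sharp up to logarithmic factors. These results concern a fixed sample size and means that do not react to the errors.

Here we let the means depend arbitrarily on the past, with the conditional variance known, and we make the inequality uniform in $n$. To our knowledge, no Hellinger rate for the GMLE was available in this setting. For independent observations, our theorem divides $\epsilon_n^Z$ by a factor of order at least $\sqrt{\log n}$ and removes the $\log n$ from the exponent. In the three cases listed in the abstract, its rates cannot be improved by any estimator, even for i.i.d. data.

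Section 2 gives the model and the main theorem. Section 3 contains extensions, lower bounds and further comparisons. Section 4 discusses compound estimation, and Section 5 contains the proofs.

## 2. The Main Theorem

We describe in turn the model, the estimator and the inequality.

### 2.1. The sequential location-mixture model

Let $X_1,X_2,\ldots$ be a finite or infinite sequence adapted to a filtration $\{\mathscr F_i\}$. Suppose that there are latent variables $\theta_i$ with

$$X_i\mid(\mathscr F_{i-1},\theta_i)\sim N(\theta_i,\sigma^2),\tag{2.1}$$

where $\sigma>0$ is known. Nothing is assumed about the law of $\theta_i$ given $\mathscr F_{i-1}$. With $\varphi$ the standard normal density, put

$$h_G(x)\equiv\int\varphi(x-u)G(du),\qquad G_n(u)\equiv\frac1n\sum_{i=1}^nP\{\theta_i/\sigma\le u\mid\mathscr F_{i-1}\}.\tag{2.2}$$

Our target is $f_n(x)\equiv\sigma^{-1}h_{G_n}(x/\sigma)$, the average over $i\le n$ of the conditional densities of $X_i$ given $\mathscr F_{i-1}$.

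If the pairs $(X_i,\theta_i)$ are independent and generate the filtration, $G_n$ is deterministic and we recover the model of Zhang (2009). If $\theta_i$ is $\mathscr F_{i-1}$-measurable, $G_n$ is the empirical distribution of the standardized means.

### 2.2. The GMLE

The estimator ignores the dependence:

$$\hat f_n(x)\equiv\frac1\sigma h_{\hat G_n}\Big(\frac x\sigma\Big),\qquad \hat G_n\in\operatorname*{argmax}_G\prod_{i=1}^nh_G\Big(\frac{X_i}\sigma\Big).\tag{2.3}$$

The maximum is over all distributions on $\mathbb R$. A maximizer exists and is supported in the range of the standardized data (Lindsay (1995)).

### 2.3. Large deviation inequality and convergence rates

Write $d_H^2(f,g)\equiv\int(\sqrt f-\sqrt g)^2$, with the usual extension to finite measures. For real $n\ge1$, let $L_n\equiv1+\log n$ and

$$\chi(y)\equiv\min\{y,(1+\log_+y)^{1/2}\}.\tag{2.4}$$

Let $M(G)$ be the larger of $1$ and half the diameter of the support of $G$. Define

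$$D_1(n,G)\equiv\int\chi\big(nh_G(x)\big)dx,\qquad D_2(n,G)\equiv\frac{L_n}{\log\{1+\sqrt{L_n}/M(G)\}},$$

with $D_2=\infty$ if the support is unbounded. Our rate is

$$\epsilon(n,G)\equiv\sqrt{D(n,G)/n},\qquad D\equiv\min(D_1,D_2).\tag{2.5}$$

Finally, let $\mu_p^w(G)\equiv\{\sup_{x>0}x^pG(|u|>x)\}^{1/p}$.

**Theorem 1.** *Suppose (2.1) holds, and let $\epsilon_n\equiv\epsilon(n,G_n)$. For each $0<c<1/2$ there is a constant $t_*$, depending only on $c$, such that for all $t>0$,*

$$P\Big\{d_H(\hat f_n,f_n)\ge t_*\epsilon_n+\frac t{\sqrt n}\ \text{ for some }n\ge1\Big\}\le e^{-ct^2}.\tag{2.6}$$

*On every sample path, for all $n$, all $M\ge1$ and all positive $p,a,\alpha,K$,*

$$\epsilon_n^2\le\begin{cases}C_p\big[\{1+\mu_p^w(G_n)\}/n\big]^{p/(1+p)},\\[2pt] n^{-1}L_n/\log(1+\sqrt{L_n}/M)&\text{if }G_n([-M,M])=1,\\[2pt] C_{a,\alpha,K}\,n^{-1}L_n^{1/2+1/(2\wedge\alpha)}&\text{if }\int e^{|au|^\alpha}G_n(du)\le K.\end{cases}\tag{2.7}$$

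**Remark 1.** The rate of Zhang (2009) is

$$\epsilon_n^Z\equiv\max\Big[\sqrt{2\log n},\{n^{1/p}\sqrt{\log n}\,\mu_p^w(G_n)\}^{p/(2+2p)}\Big]\sqrt{\frac{\log n}n}.$$

We show in Section 5 that $\epsilon_n\le3\epsilon_n^Z/\sqrt{\log n}$ for all $n\ge2$ and $p>0$. For deterministic $G_n$, (2.6) with $c=2/5$ gives

$$P\{d_H(\hat f_n,f_n)\ge t\epsilon_n\}\le\exp(-t^2n\epsilon_n^2/3),\qquad t\ge12t_*.$$

The orders of the squared rates compare as follows.

| Condition on $G_n$ | Zhang (2009), independent data | Theorem 1, model (2.1) |
|---|---|---|
| Bounded $p$-th weak moment | $n^{-p/(1+p)}(\log n)^{(2+3p)/(2+2p)}$ | $n^{-p/(1+p)}$ |
| Fixed bounded support | $(\log n)^2/n$ | $\log n/(n\log\log n)$ |
| Bounded exponential moment, $\alpha\le2$ | $(\log n)^{3/2+1/\alpha}/n$ | $(\log n)^{1/2+1/\alpha}/n$ |

**Remark 2.** Both $f_n$ and $\epsilon_n$ are random, and the conditions in (2.7) need only hold on the observed path. Inequality (2.6) applies at any data-dependent sample size. Moreover, $D(n,G)\to\infty$ uniformly in $G$, since $D_2\ge\sqrt{L_n}$ and, by concavity, $D_1\ge\int\chi(n\varphi)$. Hence $\limsup_n d_H(\hat f_n,f_n)/\epsilon_n\le t_*$ almost surely.

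## 3. Consequences and Extensions of the Main Theorem

Theorem 1 comes from a deterministic inequality, Lemma 4 below, which has several other uses. By scale invariance we take $\sigma=1$ from now on.

### 3.1. Arbitrary adapted sequences

Definitions (2.3) and (2.5) extend to $\mathbb R^d$. Let $\varphi$ be the $N(0,I_d)$ density, replace the exponent $1/2$ in (2.4) by $d/2$, and set $D\equiv D_1$ if $d\ge2$. Define

$$\Delta_n(\tilde G,G)\equiv\max_{0\le a\le1}\sum_{i=1}^n\log\Big\{1-a+a\frac{h_G(X_i)}{h_{\tilde G}(X_i)}\Big\}.$$

This is at most the amount by which $\tilde G$ falls short of the maximal log-likelihood. It vanishes if $\tilde G$ maximizes the likelihood over a convex class containing $G$.

**Theorem 2.** *Let $\{X_i\}$ be any adapted sequence in $\mathbb R^d$. Let $P_i$ be the conditional law of $X_i$ given $\mathscr F_{i-1}$, and $\bar P_n\equiv n^{-1}\sum_{i\le n}P_i$. For $0<c<1/2$ there is $t_*=t_*(c,d)$ such that, for each $t>0$, with probability at least $1-e^{-ct^2}$,*

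$$d_H(h_{\tilde G},\bar P_n)<t_*\Big\{d_H(h_G,\bar P_n)+\epsilon(n,G)+\sqrt{\Delta_n(\tilde G,G)/n}\Big\}+\frac t{\sqrt n}\tag{3.1}$$

*simultaneously for all $n\ge1$ and all distributions $G$ and $\tilde G$.*

Thus the GMLE obeys an oracle inequality with no assumption on the law of the data. If $\bar P_n$ has density $h_{G_n}$ and $\int e^{|au|^2}G_n(du)\le K$ for fixed $a>0$ and $K$, then (5.1) below gives $\epsilon^2(n,G_n)=O(L_n^d/n)$. This extends the rate of Wang and Li (2026) to adaptively chosen means.

For $\tau\ge1$, the law $N(\xi,\tau^2)$ is a location mixture of unit normals. Hence the approximation term in (3.1) can also be made zero when the conditional scales are unknown, depend on the past and are at least one.

### 3.2. Deterministic targets under dependence

One may prefer to estimate the average marginal law. Suppose that, for some $1\le\kappa\le n$ and every Borel function $\xi$ with $|\xi|\le1/\kappa$,

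$$\log E\exp\sum_{i=1}^n\{\xi(X_i)-E\xi(X_i)\}\le\kappa\sum_{i=1}^nE\xi^2(X_i).\tag{3.2}$$

**Theorem 3.** *Suppose $X_1,\ldots,X_n\in\mathbb R^d$ satisfy (3.2), and let $Q_n$ be the average of their marginal laws. There is a constant $C_d$ such that, for every fixed distribution $G$ and $t>0$,*

$$P\Big[d_H(\hat f_n,Q_n)\ge C_d\big\{d_H(h_G,Q_n)+\epsilon(n/\kappa,G)+t\sqrt{\kappa/n}\big\}\Big]\le e^{-t^2}.$$

Here are two examples with $d=1$. First, let the $X_i$ be jointly normal with unit variances and a covariance matrix whose eigenvalues are at most $\kappa$. Chen, Dafnis and Paouris (2015, Theorem 1) proved that $E\prod q_i(X_i)\le\prod\{Eq_i^\kappa(X_i)\}^{1/\kappa}$ for $q_i\ge0$. Taking $q_i=e^\xi$ and using $e^y\le1+y+y^2$ for $|y|\le1$ gives (3.2).

Second, consider a function of a stationary Markov chain whose transition operator has norm $\lambda<1$ on the mean-zero functions in $L_2$. The Bernstein inequality of Jiang, Sun and Fan (2018) gives (3.2) with $\kappa=20/(1-\lambda)$. This covers hidden Markov normal means with a spectral gap.

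### 3.3. The i.i.d. case and related work

The next theorem limits how far Theorem 1 could be improved.

**Theorem 4.** *Let the $X_i$ be i.i.d. with density $h_G$ on $\mathbb R$.*

(i) *If $c>1$, no constant $t_*$ makes (2.6) valid for all $G$ and $t$.*

(ii) *Fix $p,\mu,a>0$, $0<\alpha<2$ and $K>1$. For large $n$, the minimax squared Hellinger risk is at least a positive constant times $n^{-p/(1+p)}$ over $\{G:\mu_p^w(G)\le\mu\}$. It is at least a positive constant times $(\log n)^{1/2+1/\alpha}/n$ over $\{G:\int e^{|au|^\alpha}dG\le K\}$.*

For fixed bounded support, the matching lower bound is in Polyanskiy and Wu (2021, Theorem 20). For a sub-Gaussian class it is in Kim (2014). Kim and Guntuboyina (2022) gave the moment lower bound up to logarithmic factors.

According to Han, Martínez León and Qian (2026), who study local Hellinger risk under independence, Hundrieser and Manole (2026) is also among the works with the best known logarithmic factors for such classes. We therefore claim no priority for the i.i.d. specializations of the individual rates. Our contribution is that they hold in the form (2.6) under (2.1).

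For independent data, Hellinger oracle inequalities for maximum likelihood in convex models appear in Baraud and Birgé (2018). The target $\bar P_n$ was used by Mineiro and Howard (2023) for time-uniform bands on distribution functions. The effective sample size $n/\kappa$ for correlated normal errors appears in Han and Zhang (2026).

## 4. Discussion

Suppose that each $\theta_i$ is $\mathscr F_{i-1}$-measurable and lies in a known interval $[-M,M]$. For a fixed rule $t(\cdot)$, the compound risk

$$\frac1n\sum_{i=1}^nE\big[\{t(X_i)-\theta_i\}^2\mid\mathscr F_{i-1}\big]$$

equals the Bayes risk of $t$ under the prior $G_n$. It is minimized by $t^*_{G_n}$, where $t_G^*(x)\equiv x+h_G'(x)/h_G(x)$.

Let $\tilde G_n$ maximize the likelihood over distributions on $[-M,M]$. Theorem 2 gives $d_H^2(h_{\tilde G_n},h_{G_n})=O\{\log n/(n\log\log n)\}$ almost surely. Chen and Wu (2026, Theorem 1) consider two priors on $[-M,M]$ whose mixtures are at a small Hellinger distance $\varepsilon$. They show that using one in place of the other increases the Bayes risk by at most $C_M\varepsilon^2\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Hence the excess Bayes risk of $t^*_{\tilde G_n}$ under $G_n$ is $O\{n^{-1}(\log n/\log\log n)^2\}$ almost surely, however the means were selected. This concerns a fresh draw from $G_n$; we do not treat the in-sample loss.

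We leave open the best constant $c$ in (2.6). Its supremum lies in $[1/2,1]$.

## 5. Proofs

The usual argument covers a Hellinger ball around a fixed true density. Here the center of the ball, its complexity and its location on the line all depend on the data. We therefore cover test functions indexed by pairs of mixtures, cube by cube, and combine all the covers in one supermartingale.

Several ingredients are borrowed. Bounded test functions obtained from convexity go back to Pfanzagl (1988) and van de Geer (1993), and mixtures of supermartingales to Ville (1939) and Robbins (1970). Weighted polynomial approximation of a difference of mixtures is used by Chen and Wu (2026). Hundrieser and Manole (2026) and Wang and Li (2026) combine it with a multiplicative cover of the weight. We replace their bracketing step by nets in a norm that controls both the variance and the supremum.

We write $|S|$ for Lebesgue measure and often use $P\{|N(0,1)|>x\}\le e^{-x^2/2}$. Since $h_G\le1$, every Borel set $S$ satisfies

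$$1\le D_1(n,G)\le|S|L_n^{d/2}+n\int_{S^c}h_G.\tag{5.1}$$

Fix $0<\eta\le1/4$ and put $b\equiv1/(2\eta)$. Through the proof of Lemma 4, $C$ denotes constants depending only on $\eta$ and $d$.

A *cube* is a set $W=w(j+[0,1)^d)$ with $j\in\mathbb Z^d$ and side $w\in\{1,2,4,\ldots\}$. We write $3W$ and $5W$ for its closed concentric dilates. Let $\mathscr C(W,0)$ be the class of pairs

$$u=1+(h_{F'}-h_F)/2,\qquad v=1+(1-\eta)h_{F'}+\eta h_F,\tag{5.2}$$

where $F,F'$ are finite measures and $v\le e^{4w^2}$ on $5W$. Put $D_{W,0}\equiv w^{2d}$.

If $d=1$, we also use labels $\tau=(\mu,m)$, where $\mu$ and $m$ are integers with $\sup_W|x-\mu|\le2w$ and $1\le m\le w$. The class $\mathscr C(W,\tau)$ consists of the pairs in $\mathscr C(W,0)$ for which $F$ and $F'$ have mass at most $e^{w^2}$ and $F$ is supported in $[\mu-m,\mu+m]$. Put $D_{W,\tau}\equiv w^2/\log(1+w/m)$. Counting $\tau=0$, there are at most $5w^2$ labels, and each satisfies $w^d+w\log(2w)\le CD_{W,\tau}$.

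We record two properties of these pairs. First, $\log v(x)+|x|^2/2$ is convex, because $v$ is the convolution of $\varphi$ with a positive measure. Thus

$$\log v(x+y)\ge\log v(x)+y\cdot\nabla\log v(x)-|y|^2/2.\tag{5.3}$$

Taking $|y|=2w$ gives $|\nabla\log v|\le3w$ on $W$. By Bronshtein (1976), the convex functions on $[0,1]^d$ that are bounded by $K$ and $K$-Lipschitz have a uniform $\delta$-net of log-cardinality at most $C(K/\delta)^{d/2}$ for $\delta\le K$. After centering and rescaling $W$, this shows that for $\delta\le1$,

$$\{\log v\}\text{ has a uniform $\delta$-net on $W$ of log-cardinality at most }Cw^d\delta^{-d/2}.\tag{5.4}$$

In particular, we can fix a set $\mathscr S_W$ of at most $e^{Cw^d}$ of the functions $v$ such that every $v$ satisfies $|\log(v/v_0)|\le1$ on $W$ for some $v_0\in\mathscr S_W$.

Second, $u$ and $v$ are entire, with modulus at most $b\,v(x)e^{|y|^2/2}$ at $x+iy$. Apply Cauchy's estimate on the polydisc of radius $2w$ about the center of $W$. Truncating the Taylor series at degree $l$ in each variable then leaves an error of at most $Ce^{(4+2d)w^2}4^{-l}$ on $W$. Hence, for $\delta\le1$,

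$$u,v\text{ are within }\delta w^{-d}\text{ on }W\text{ of polynomials of degree at most }C\{w^2+\log(1/\delta)\}.\tag{5.5}$$

For $v_0\in\mathscr S_W$ and an integer $r\ge1$, let $\mathscr C(W,\tau,v_0,r)$ be the set of pairs in $\mathscr C(W,\tau)$ with $|\log(v/v_0)|\le1$ on $W$ and $\int_Wu^2/v\le r$. Define

$$\|\xi\|\equiv\max\Big\{\sup_W|\xi|,\Big(\frac1r\int_W\xi^2v_0\Big)^{1/2}\Big\}.\tag{5.6}$$

On this class, $\|u/v\|\le b$ and $\|u/v_0\|\le eb$.

We need four lemmas. The first yields the factor $\log\log n$ for bounded support. Only $F$ has restricted support, so we must exploit the positivity of $F'$.

**Lemma 1.** *Let $d=1$, and fix $W$, $\tau=(\mu,m)$, $v_0$ and $r$. There are at most $e^{CD_{W,\tau}}$ linear spaces of functions on $W$, each of dimension at most $CD_{W,\tau}$, with the following property. For every $(u,v)\in\mathscr C(W,\tau,v_0,r)$, one of them contains a function $\tilde u$ with $\|(u-\tilde u)/v_0\|\le Cw^{-8}$.*

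**Proof.** Let $\omega\equiv\min(v_0,\sqrt{rv_0})\ge1$ and $|q|_\omega\equiv\sup_W|q|/\omega$. Then $\|q/v_0\|\le\sqrt w\,|q|_\omega$. We first show that

$$|u|_\omega\le Cw^3.\tag{5.7}$$

By (5.5), there is a polynomial $p$ of degree $l\le Cw^2$ with $|u-p|\le1$ on $W$. Given $x\in W$, take an interval $I\subset W$ of length $1/w$ containing $x$. On $I$ we have $v\le e^3v(x)$, so $\int_Ip^2\le Crv_0(x)$. Expansion in Legendre polynomials gives $p^2(x)\le(l+1)^2w\int_Ip^2$. Together with $|u|\le ebv_0$, this proves (5.7).

Let $k$ be the least even integer with $k\ge9D_{W,\tau}$, so that $k\le Cw^2$. Let $\mathscr V$ be the space of products of $\varphi(x-\mu)$ and a polynomial of degree less than $k$. We have

$$h_F(x)=\varphi(x-\mu)\int_{|t|\le m}e^{t(x-\mu)-t^2/2}F(\mu+dt).$$

Expanding $e^{t(x-\mu)}$ shows that $h_F$ is within $e^{3w^2}(6mw/k)^k$ of a member of $\mathscr V$ on $W$. With $y=w/m\ge1$,

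$$\frac k{6mw}\ge\frac{3y}{2\log(1+y)}\ge\frac32\sqrt y\ge\sqrt{1+y},$$

so this error is at most $e^{-w^2}$. The part of $F'$ outside $[\mu-4w,\mu+4w]$ contributes at most $e^{-w^2}$ to $h_{F'}$ on $W$. Therefore

$$u=1+q-p_0+e_0,\qquad q(x)=\varphi(x-\mu)\int_{|t|\le4w}e^{tx}\nu(dt),$$

where $p_0\in\mathscr V$, $|e_0|\le e^{-w^2}$ and $\nu$ is a finite positive measure.

Choose $x_1,\ldots,x_k$ in the closure of $W$ to maximize $|\det\{\phi_i(x_j)/\omega(x_j)\}|$, where $\{\phi_i\}$ is a basis of $\mathscr V$. These weighted Fekete points are distinct and do not depend on $(u,v)$. By Cramer's rule, the $j$-th Lagrange function in $\mathscr V$ is bounded in absolute value by $\omega(x)/\omega(x_j)$. Hence the interpolation operator $\mathcal I$ onto $\mathscr V$ has norm at most $k$ for $|\cdot|_\omega$. Put

$$\rho\equiv q-\mathcal Iq=(\mathrm{Id}-\mathcal I)(u-1-e_0).$$

By (5.7),

$$u=1+(\mathcal Iq-p_0)+\rho+e_0,\qquad|\rho|_\omega\le Cw^5.\tag{5.8}$$

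By the Hermite–Genocchi formula, the divided difference of $e^{tx}$ at $x,x_1,\ldots,x_k$ is the integral of $t^k\exp\{t(\lambda_0x+\sum_j\lambda_jx_j)\}$ over the probability simplex. Since $k$ is even, the interpolation remainder is

$$\rho(x)=\varphi(x-\mu)\prod_{j=1}^k(x-x_j)\,Q(x),\qquad Q(x)=\int_{|t|\le4w}e^{tx}\nu'(dt),$$

with a positive measure $\nu'$. If $\nu'=0$, then $\rho=0$ needs no approximation. Otherwise, $\beta\equiv(\log Q)'$ is nondecreasing with values in $[-4w,4w]$.

For each of the $w$ unit cubes $J\subset W$, let $n_J\equiv\lceil1+\sup_{3J}\beta-\inf_{3J}\beta\rceil$. Let $\beta_J$ be the integer part of $\beta$ at the center of $J$. Then $\sum_Jn_J\le26w$, and $|\beta-\beta_J|\le n_J$ on $3J$.

Split $J$ into $n_J$ equal intervals $I$ with centers $x_I$. On the complex disc $|z-x_I|\le1/n_J$, positivity of $\nu'$ gives

$$|Q(z)e^{-\beta_Jz}|\le eQ(x_I)e^{-\beta_Jx_I}.$$

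On $I$, the same function is at least $e^{-1/2}$ times its value at $x_I$. Its Taylor polynomial of degree $C\log(2w)$ therefore has relative error at most $w^{-14}$ on $I$. Substituting these polynomials gives a function $\tilde\rho$ with $|\rho-\tilde\rho|_\omega\le Cw^{-9}$.

By (5.8), $\tilde u\equiv1+(\mathcal Iq-p_0)+\tilde\rho$ has the required accuracy. It lies in a space of dimension at most $1+k+Cw\log(2w)$ determined by the integers $(n_J,\beta_J)$. There are at most $(Cw)^{2w}$ choices of these integers. ∎

**Lemma 2.** *For every $W,\tau,v_0,r$ and $0<\delta\le1$, the class $\{u/v:(u,v)\in\mathscr C(W,\tau,v_0,r)\}$ contains a $\delta$-net for (5.6) of log-cardinality at most $CD_{W,\tau}\delta^{-1/2}$.*

**Proof.** For two pairs in the class,

$$\|u/v-u'/v'\|\le e\|(u-u')/v_0\|+eb\sup_W|v-v'|/v_0.$$

It suffices to cover the numerators and the denominators at radius $C\delta$ in the two norms on the right, and then rescale $\delta$.

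A ball of radius $C$ in a normed space of dimension $k$ has a $\delta$-net of size at most $(1+2C/\delta)^k$. Since $v_0\ge1$ and $r\ge1$, (5.5) gives covers of log-cardinality at most

$$C\{w^2+\log(1/\delta)\}^d\log(2/\delta)\le Cw^{2d}\delta^{-1/4}.$$

This settles $\tau=0$. It also settles $\tau=(\mu,m)$ when $\delta\le w^{-8}$, since then $w^2\le\delta^{-1/4}$.

In the remaining case, cover the denominators by (5.4). For the numerators, apply the volume bound in each space of Lemma 1. The total log-cardinality is at most $Cw\delta^{-1/2}+CD_{W,\tau}\log(2/\delta)$. ∎

For finite measures $N,\Lambda$ and a probability law $\Pi$ on uniformly bounded functions, define

$$Z(\xi)\equiv\int\xi\,dN-\int(e^\xi-1)d\Lambda,\qquad Y\equiv\log\int e^{Z(\xi)}\Pi(d\xi).\tag{5.9}$$

The third lemma lets us select cubes after seeing the data, at a cost that does not depend on their locations.

**Lemma 3.** *Suppose each cube $W$ has a countable list of Borel functions on $W$, bounded by $b$, with positive weights $\pi_W$ of sum at most one. There is a law $\Pi$ of a jointly measurable random function bounded by $b+2$ such that*

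$$Z(\zeta)+N(U^c)\le Y+\sum_{W\in\mathscr W}\log\frac{16w}{\pi_W(\zeta_W)}+e^{b+2}\Lambda(U^c).\tag{5.10}$$

*This holds for all $N,\Lambda$, all finite families $\mathscr W$ of disjoint cubes with union $U$, and all $\zeta=\sum_{\mathscr W}\zeta_W1_W$ with each $\zeta_W$ in the list of $W$.*

**Proof.** Mark each cube independently with probability $1/(4w)$. These probabilities sum to $1/2$ over the cubes containing a given point. So, almost surely, every point lies in only finitely many marked cubes.

Independently for each $W$, let $\xi_W$ equal a listed function with probability half its weight, and equal the constant $b+2$ otherwise. Set $\xi=\xi_W$ on each maximal marked cube $W$, and $\xi=1$ elsewhere. Let $\Pi$ be the law of $\xi$.

Let $\mathcal E$ be the event that every $W\in\mathscr W$ is marked, has no marked strict ancestor, and has $\xi_W=\zeta_W$. Then $\Pi(\mathcal E)\ge\prod_{\mathscr W}\pi_W(\zeta_W)/(16w)$. Given $\mathcal E$, we have $\xi=\zeta$ on $U$, while for $x\notin U$ the mean of $\xi(x)$ is at least $(b+2)/2-b/2=1$. Jensen's inequality conditional on $\mathcal E$ gives

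$$Y\ge\log\Pi(\mathcal E)+Z(\zeta)+N(U^c)-e^{b+2}\Lambda(U^c).\qquad∎$$

The last lemma is the deterministic inequality behind Theorems 1–3.

**Lemma 4.** *For $0<c<1/2$ there are a law $\Pi$ on uniformly bounded functions and a constant $C_*$, both depending only on $c$ and $d$, with the following property. Let $n\ge1$ be real, and let $f=nh_G$ and $g=nh_{\tilde G}$ for distributions $G,\tilde G$. Let $N,\Lambda$ be finite measures, with $N$ finitely supported. Then*

$$c\,d_H^2(g,f)\le Y+C_*\{D(n,G)+d_H^2(f,\Lambda)+\Delta\},\tag{5.11}$$

*where $\Delta\equiv\max_{0\le a\le1}\int\log(1-a+af/g)\,dN$.*

**Proof.** Write $H=d_H(g,f)$, $B=d_H(f,\Lambda)$ and $D=D(n,G)$. Choose $\eta$ with $1/2-4\eta>c$. Let $A\ge1$ be a constant to be chosen at the end; the constants $C$ do not depend on it. We use the elementary bound

$$\int q\,d\Lambda\le2\int qf+2B^2,\qquad0\le q\le1.\tag{5.12}$$

*Step 1: the law $\Pi$.* Let $\delta_j\equiv2^{-j}A^{-2/3}$. For each $(W,\tau,v_0,r)$, fix $\delta_j$-nets $\mathscr N_j$ as in Lemma 2. At level $0$, list the members of $\mathscr N_0$. At level $j\ge1$, list those functions $(\xi-\xi')/(3\delta_j)$, with $\xi\in\mathscr N_j$ and $\xi'\in\mathscr N_{j-1}$, whose norm is at most one.

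Give $r$ weight $2^{-r}$ and $j$ weight $2^{-j-1}$. Use uniform weights for $\tau$, for $v_0$ and within each level. An entry at level $j$ then satisfies

$$\log(16w/\pi_W)\le C\delta_j^{-1/2}(D_{W,\tau}+r).\tag{5.13}$$

Take $\Pi$ from Lemma 3.

*Step 2: a test function.* Put $s\equiv(1-\eta)g+\eta f$ and $\psi\equiv(g-f)/(2s)$, so that $-b\le\psi\le1$. Since $\log(g/s)=\log(1+2\eta\psi)\le2\eta\psi$, we have $\int\psi\,dN\ge-b\Delta$. With $y=\sqrt{g/f}$, we claim that

$$e^\psi\le y+3\eta(1-y)^2.\tag{5.14}$$

The logarithmic mean $(y^2-1)/(2\log y)$ lies between $y$ and $(1+y^2)/2$. The quantity $s/f=(1-\eta)y^2+\eta$ is at least $(1+y^2)/2$ for $y\ge1$, and at most $y$ for $\eta/(1-\eta)\le y\le1$. In both cases $\psi\le\log y$.

If $y<\eta/(1-\eta)$, then $y\le1/3$ and $s/f\le4\eta/3$. Hence $\psi\le-1/(3\eta)$ and $e^\psi\le3\eta/e\le3\eta(1-y)^2$. This proves (5.14).

Since $\int f=\int g$, (5.14) gives $\int(e^\psi-1)f\le-(1/2-3\eta)H^2$. Since $s\ge\eta(f+g)$, both $\int(g-f)^2/s$ and $\int\psi^2f$ are at most $CH^2$. By the Cauchy–Schwarz inequality, replacing $f$ by $\Lambda$ changes $\int(e^\psi-1)f$ by at most $C(HB+B^2)$. Therefore

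$$Z(\psi)\ge(1/2-4\eta)H^2-CB^2-b\Delta.\tag{5.15}$$

*Step 3: the cubes.* Let $u\equiv1+(g-f)/(2A)$ and $v\equiv1+s/A$, a pair of the form (5.2). We construct a finite family $\mathscr W$ of disjoint labelled cubes, with union $U$, such that $(u,v)\in\mathscr C(W,\tau)$ for each of them and

$$\sum_{\mathscr W}D_{W,\tau}\le C(D+H^2/A),\qquad\int_U\frac fv+\int_{U^c}f\le CAD.\tag{5.16}$$

We first do this with $D_1$ in place of $D$. Call $W$ *heavy* if $\max_{3W}s/A\ge e^{w^2-1}$. There are finitely many heavy cubes, since $s$ is bounded and vanishes at infinity. Let $\mathscr W$ consist of the maximal ones, with label $0$. The parent of such a cube is not heavy, and its threefold dilate contains $5W$. Thus $v\le e^{4w^2}$ on $5W$.

Every unit cube meeting $\{s\ge A\}$ is heavy, so $v\le2$ off $U$. Since $f/v\le\min(f,A/\eta)\le(A/\eta)\chi(f)$, the second bound in (5.16) follows.

Let $S_w\equiv\{s/A\ge e^{w^2/2-1}\}$. Inequality (5.3) also holds for $s$. So if $W$ is heavy, $S_w\cap5W$ contains a half-ball of radius $w$. The dilates $5W$ of a given size have bounded overlap, so at most $C|S_w|/w^d$ cubes of side $w$ are heavy. Summing a geometric series pointwise gives

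$$\sum_{\mathscr W}w^{2d}\le C\sum_{w=1,2,4,\ldots}w^d|S_w|\le C\int\chi(s/A)\le C(D_1+H^2/A).$$

The last step uses $s\le3f+2(\sqrt g-\sqrt f)^2$, the monotonicity of $\chi$, and the bounds $\chi(2y)\le C\chi(y)$ and $\chi(y)\le y$.

It remains to treat $D=D_2$, so that $d=1$. Write $M=M(G)$. If $M>\sqrt{L_n}$, then (5.1) gives $D_1\le6M\sqrt{L_n}\le6D_2$, and the construction above suffices.

If $M\le\sqrt{L_n}$, take a power of two $w\in[3\sqrt{L_n},6\sqrt{L_n})$. Let $\mu$ be an integer nearest to the midpoint of the convex hull of the support of $G$, and let $m=\lceil M\rceil+1\le3M$. Let $\mathscr W$ consist of the cube of side $w$ containing $\mu$ and its two neighbors, all with label $(\mu,m)$. Since $n\le e^{w^2}$, the pair $(u,v)$ lies in the required classes. Moreover, $D_{W,\tau}\le36D_2$, $\int_{U^c}f\le1$ and $\int_Uf/v\le3wA/\eta$. This proves (5.16).

For each $W\in\mathscr W$, choose $v_0\in\mathscr S_W$ with $|\log(v/v_0)|\le1$ on $W$, and let $r_W\equiv1+\lfloor\int_Wu^2/v\rfloor$. We have $u^2/v\le2+(g-f)^2/(2As)$. Hence (5.12) and (5.16) give

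$$\begin{aligned}T&\equiv\sum_{\mathscr W}(D_{W,\tau}+r_W)\le C(D+H^2/A),\\ R&\equiv\int_Uv^{-1}d\Lambda+\Lambda(U^c)\le CAD+2B^2.\end{aligned}\tag{5.17}$$

*Step 4: chaining.* Suppose $\zeta$ vanishes off $U$ and has norm (5.6) at most one on each $W\in\mathscr W$. Since $f\le eAv_0/\eta$ on $W$, (5.12) gives

$$\int\zeta^2d\Lambda\le C(AT+B^2).\tag{5.18}$$

Let $\bar\psi\equiv(u/v)1_U$. Let $\xi_j$ vanish off $U$ and equal, on each $W\in\mathscr W$, a member of $\mathscr N_j$ within $\delta_j$ of $u/v$. Put $\zeta_0=\xi_0$ and $\zeta_j=(\xi_j-\xi_{j-1})/(3\delta_j)$ for $j\ge1$. By (5.10) and (5.13),

$$Z(\zeta_j)+N(U^c)\le Y+C(\delta_j^{-1/2}T+R),\qquad j\ge0.\tag{5.19}$$

With $\gamma(y)\equiv e^y-1-y$, we have $Z(\xi)=\int\xi\,d(N-\Lambda)-\int\gamma(\xi)d\Lambda$, and $\gamma(y)\le y^2$ for $|y|\le1$. The series $\bar\psi-\xi_0=\sum_{j\ge1}3\delta_j\zeta_j$ converges uniformly, and $\sum_{j\ge1}\delta_j=\delta_0$. Thus (5.18) and (5.19) yield

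$$\int(\bar\psi-\xi_0)d(N-\Lambda)\le3\delta_0Y+C\delta_0^{1/2}T+C\delta_0(R+AT+B^2).$$

On $[-b,b]$ we have $|\gamma(y)-\gamma(y')|\le C|y-y'|(|y|+|y'|)$. So (5.18) and the Cauchy–Schwarz inequality give

$$\int|\gamma(\bar\psi)-\gamma(\xi_0)|d\Lambda\le C\delta_0(AT+B^2).$$

Adding these two bounds to (5.19) with $j=0$, and recalling that $\delta_0=A^{-2/3}$, we find

$$Z(\bar\psi)+N(U^c)\le(1+3\delta_0)Y+C(A^{1/3}T+R+B^2).\tag{5.20}$$

On $U$ we have $\bar\psi=\psi+(1-\psi)/v\ge\psi$, and $\psi\le1$ everywhere. The left side of (5.20) is therefore at least $Z(\psi)-CR$. By (5.15) and (5.17),

$$(1/2-4\eta-CA^{-2/3})H^2\le(1+3A^{-2/3})Y+C(AD+B^2+\Delta).$$

Divide by $1+3A^{-2/3}$ and take $A$ large, depending only on $c$ and $d$. This gives (5.11). ∎

**Proof of Theorems 1 and 2.** Use (5.9) with $N=\sum_{i\le n}\delta_{X_i}$ and $\Lambda=n\bar P_n$, and call the results $Z_n$ and $Y_n$. For bounded $\xi$,

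$$E\{e^{\xi(X_i)}\mid\mathscr F_{i-1}\}=1+\int(e^\xi-1)dP_i\le\exp\int(e^\xi-1)dP_i.$$

Thus $e^{Z_n(\xi)}$ is a nonnegative supermartingale starting at one. The law $\Pi$ depends on neither $n$ nor the data, so by Tonelli's theorem the same is true of $e^{Y_n}$. Ville's maximal inequality gives $P\{\sup_nY_n\ge ct^2\}\le e^{-ct^2}$.

Outside this event, Lemma 4 and the triangle inequality give (3.1) for all $n$, $G$ and $\tilde G$. Under (2.1), take $G=G_n$ and $\tilde G=\hat G_n$. The first and third terms in the braces of (3.1) vanish, and (2.6) follows.

The second line of (2.7) is immediate from the definition of $D_2$. For the third line, use (5.1) with $S=[-x,x]$ and $x=L_n^{1/\alpha}/a+\sqrt{2L_n}$, for which $n\int_{S^c}h_{G_n}\le K+1$.

For the first line, write $\mu=\mu_p^w(G_n)$, so that $\int_{|y|>x}h_{G_n}\le C_p\{(1+\mu)/x\}^p$. Let $x_0^{1+p}=n(1+\mu)^p$. For $j\in\mathbb Z$, the set $\{2^jx_0<|y|\le2^{j+1}x_0\}$ has length $2^{j+1}x_0$, and the integral of $nh_{G_n}$ over it is at most $C_px_02^{-jp}$. Since $\chi$ is concave for $d=1$, Jensen's inequality gives

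$$D_1\le x_0\sum_{j\in\mathbb Z}2^{j+1}\chi\big(C_p2^{-j(1+p)}\big)\le C_p'x_0.$$

This is the first line of (2.7).

For Remark 1, put $y=n(\epsilon_n^Z)^2/\log n$. Then $y\ge2\log n$ and $y^{1+p}\ge n(\mu\sqrt{\log n})^p$. Apply (5.1) with $S=[-x,x]$ and $x=2y/\sqrt{\log n}$. For $n\ge2$ this gives

$$D_1\le7y+n(2\mu/x)^p+ne^{-x^2/8}\le9y.\qquad∎$$

**Proof of Theorem 3.** Take $c=1/4$ in Lemma 4. Choose $K_0\ge b+2$ with $e^y-1-y\ge y^2/K_0$ for $|y|\le b+2$, and put $n'=n/(K_0\kappa)$. If $n'<1$, the claim is trivial for large $C_d$, because $D\ge1$ and $d_H\le\sqrt2$.

Otherwise, let $N=(K_0\kappa)^{-1}\sum_i\delta_{X_i}$ and $\Lambda=n'Q_n$. For $|\xi|\le b+2$, condition (3.2) applied to $\xi/(K_0\kappa)$ gives

$$\log E\exp\int\xi\,d(N-\Lambda)\le\frac1{K_0}\int\xi^2d\Lambda\le\int(e^\xi-1-\xi)d\Lambda.$$

Hence $Ee^Y\le1$ and $P\{Y\ge t^2\}\le e^{-t^2}$. Now apply Lemma 4 with $n'$ in place of $n$ and $\Delta=0$. Since $D(\cdot,G)$ is nondecreasing, $D(n',G)\le D(n/\kappa,G)$, and the result follows. ∎

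**Proof of Theorem 4.** (i) Let $G=(1-q)\delta_0+q\delta_x$ with $q=n^{-1/2}$. By (5.1), $D(n,G)\le CL_n$ uniformly in $x$. As $x\to\infty$, the probability that all $n$ observations are at most $x/2$ tends to $(1-q)^n$. On that event, $\hat G_n$ is supported in $(-\infty,x/2]$.

Comparing the masses that $\hat f_n$ and $h_G$ give to $(3x/4,\infty)$, we find for large $x$ that

$$P\{\sqrt n\,d_H(\hat f_n,h_G)\ge n^{1/4}-1\}\ge(1-q)^n/2.$$

Use (2.6) with $t=n^{1/4}-1-t_*\sqrt{CL_n}$ and let $n\to\infty$. This forces $c\le1$.

(ii) Let $S$ be a large absolute constant, $J$ and $k$ positive integers, and $0<q<1$. Put $t_j=S(J+j)$ and $\lambda^2=J/(8nq)$. We choose the parameters below so that, for large $n$,

$$\lambda ke^{S^2k^2}\le\frac12,\qquad\varphi(SJ/2)\le\frac qJ,\qquad Jke^{-S^2J^2/8}\to0.\tag{5.21}$$

For $\omega\in\{-1,1\}^{J\times k}$, define the probability measure

$$G_\omega(du)=(1-q)\delta_0(du)+\frac qJ\sum_{j=1}^J\varphi(u-t_j)\Big\{1+\lambda\sum_{l=1}^k\omega_{jl}e^{S^2l^2}\sin\big(2Sl(u-t_j)\big)\Big\}du.$$

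Let $\phi$ be the $N(0,2)$ density and $e_{jl}(x)=\phi(x-t_j)\sin\{Sl(x-t_j)\}$. Direct integration gives

$$h_{G_\omega}=(1-q)\varphi+\frac qJ\sum_j\Big\{\phi(\cdot-t_j)+\lambda\sum_l\omega_{jl}e_{jl}\Big\}.$$

It also gives $\int e_{jl}^2=(1-e^{-2S^2l^2})/\sqrt{32\pi}$ and

$$\Big|\int e_{jl}e_{j'l'}\Big|\le\exp\{-S^2(j-j')^2/8-S^2(l-l')^2/2\}.$$

For large $S$, the Gram matrix of the $e_{jl}$ is thus diagonally dominant, with smallest eigenvalue bounded away from zero. By (5.21), the eigenvalue bound persists when the integrals are restricted to $x\ge SJ/2$, and $h_{G_\omega}\le Cq/J$ on that half-line. Hence

$$d_H^2(h_{G_\omega},h_{G_{\omega'}})\ge\frac{\#\{(j,l):\omega_{jl}\ne\omega'_{jl}\}}{Cn}.$$

If $\omega$ and $\omega'$ differ in one entry, the chi-square divergence between the two mixtures is at most $8q\lambda^2/J=1/n$. Assouad's lemma now bounds the minimax risk below by $Jk/(Cn)$.

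For the weak moment class, take $k=1$, $q=c_0J^{-p}$ and $J=\lfloor(c_1n)^{1/(1+p)}\rfloor$. Then $\int|u|^pdG_\omega\le C_pc_0\le\mu^p$ for small $c_0$. Since $\lambda^2\le c_1/(8c_0)$, (5.21) holds for small $c_1$.

For the exponential class, take $q=n^{-1/2}$, $J=\lfloor c_0(\log n)^{1/\alpha}\rfloor$ and $k=\lfloor\sqrt{\log n}/(3S)\rfloor$. Since $\alpha<2$, (5.21) holds. For small $c_0$,

$$\int e^{|au|^\alpha}dG_\omega\le1+C_{a,\alpha}\,q\,e^{(4aSJ)^\alpha}\to1.$$

In both cases $Jk/n$ has the stated order. ∎

## References

Baraud, Y. and Birgé, L. (2018). Rho-estimators revisited: General theory and applications. *Ann. Statist.* **46**, 3767-3804.

Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* **17**, 393-398.

Chen, J. and Wu, Y. (2026). Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

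Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* **280**, 643-689.

Han, Q. and Zhang, C.-H. (2026). Empirical Bayes for correlated Gaussian sequence model. Preprint.

Han, Y., Martínez León, U. and Qian, J. (2026). Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models. arXiv:2612.29396.

Hundrieser, S. and Manole, T. (2026). Preprint on maximum likelihood for univariate Gaussian mixtures, cited as described in Wang and Li (2026) and Han, Martínez León and Qian (2026).

Jiang, B., Sun, Q. and Fan, J. (2018). Bernstein's inequality for general Markov chains. arXiv:1805.10721.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* **27**, 887-906.

Kim, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli* **20**, 1802-1818.

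Kim, A. K. H. and Guntuboyina, A. (2022). Minimax bounds for estimating multivariate Gaussian location mixtures. *Electron. J. Statist.* **16**, 1461-1484.

Lindsay, B. G. (1995). *Mixture Models: Theory, Geometry and Applications.* IMS, Hayward, CA.

Mineiro, P. and Howard, S. R. (2023). Time-uniform confidence bands for the CDF under nonstationarity. arXiv:2302.14248.

Pfanzagl, J. (1988). Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures. *J. Statist. Plann. Inference* **19**, 137-158.

Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* **41**, 1397-1409.

Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.* **48**, 738-762.

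van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.* **21**, 14-44.

Ville, J. (1939). *Étude Critique de la Notion de Collectif.* Gauthier-Villars, Paris.

Wang, X. and Li, Z. (2026). Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.

Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. *Statist. Sinica* **19**, 1297-1318.
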